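# Facets, Separation and Formulation Size for the k-Triangle Inequalities of Concentrator Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbé and Yaman gave capacity conditions for the k-triangle inequalities to define facets of the concentrator location polytope, and proved that separating them is NP-complete. We strengthen both results in their model. We give necessary and sufficient facet conditions. For every fixed $\delta\in(0,1/2]$, we show that it is NP-hard to distinguish points of the uncapacitated LP relaxation that violate no k-triangle inequality from points that violate one by at least $1-\delta$. A violation above 1 is impossible. Our main result needs no complexity assumption: if any three of the $n$ terminals can share a concentrator, then every linear relaxation that enforces the k-triangle inequalities up to a fixed additive error $\rho\in[0,1)$ has $\exp(\Omega(\sqrt n))$ inequalities, even with additional variables. For fixed $\rho>0$, $\exp(O(\sqrt n\log n))$ inequalities suffice.

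**Keywords:** concentrator location, facets, separation, extended formulations

## 1. Introduction

This paper concerns a family of valid inequalities for the *Quadratic Capacitated Concentrator Location Problem (QCL)*. In this problem, some of $n$ terminals become concentrators and every other terminal is assigned to one of them. A concentrator must accommodate the demands of its terminals and the traffic that they exchange with the rest of the network. Without this restriction, one obtains the *Uncapacitated Concentrator Location Problem (UCL)*.

Labbé and Yaman [13] study the polytopes of these problems. Two of their principal results concern the k-triangle inequalities, a family of lifted odd hole inequalities. Their Theorem 3 lists capacity conditions for such an inequality to define a facet, and their Theorem 4 states that the separation problem is NP-complete. They therefore use the separation heuristic of [14]. To our knowledge, these two theorems have not been improved.

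NP-completeness leaves two ways of handling the family. An algorithm might always find a violated inequality when the violation is large. Alternatively, a compact formulation with additional variables might imply the whole family, as is the case for odd hole inequalities [17]. Our aim is to settle both questions, and to determine exactly which members of the family define facets. Under the two standing assumptions of [13], recalled in Section 2, we prove the following.

- Five conditions on triples of terminals characterize the facet defining k-triangle inequalities (Theorem 1).
- Separation over the LP relaxation of UCL remains NP-hard under the promise that either no inequality is violated or one is violated by almost 1 (Theorem 2).
- If any three terminals can share a concentrator, then a linear relaxation that keeps all violations at most a fixed $\rho<1$ has size $\exp(\Omega(\sqrt n))$ (Theorem 3). This is our main result. Its capacity hypothesis holds precisely when all k-triangle inequalities define facets. The range of $\rho$ is best possible, since the basic formulation achieves $\rho=1$.
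- For fixed $0<\rho<1$, the exponent $\sqrt n$ is optimal up to a factor $\log n$ (Theorem 4).

Among related studies of location problems, Baïou and Barahona [2] derive and separate odd cycle inequalities for facility location on digraphs. Di Francesco et al. [6] propose an extended formulation for a capacitated concentrator location problem.

A lower bound for exact formulations of the QCL polytope would not give Theorem 3, which concerns much weaker relaxations. Our proof uses the factorization method of Yannakakis [17] and adapts the overcounting idea of Rothvoss [16]. Its information theoretic form follows Braverman and Moitra [4], Braun and Pokutta [3] and, most closely, Göös, Jain and Watson [9], who treat parity constraints composed with a gadget of constant size. Here the underlying principle is that an acyclic digraph has a sink. Two-party versions of this principle go back to Raz and McKenzie [15] (see also [11]), and Göös et al. [8] show that it is hard for Sherali–Adams proofs with small coefficients. The general lifting theorem of [12] uses gadgets of polynomial size. We argue directly with four labels per vertex, which is what gives the exponent $\sqrt n$.

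Section 2 gives the formulation and describes the slack of a k-triangle inequality. Section 3 proves a lower bound on nonnegative factorizations. Section 4 contains the four theorems. The reduction for Theorem 2 is in the Appendix.

## 2. Formulation and k-triangle inequalities

Let $I$ be the set of terminal nodes, with $|I|=n$, and let $A$ be the set of ordered pairs of distinct nodes. The data are demands $a_i$, symmetric traffic values $T_{im}\ge0$ with $T_{ii}=0$, and a capacity $M$. We call $C\subseteq I$ *admissible* if

$$\sum_{i\in C}a_i+\sum_{i\in C}\sum_{m\in I\setminus C}T_{im}\le M,$$

that is, if $C$ is not a quadratic cover in the sense of [13]. As in [13], we assume throughout that

1. $a_i\ge\sum_{m\in I}T_{im}$ for all $i\in I$,
2. every set of two nodes is admissible.

By the first assumption, subsets of admissible sets are admissible.

For $(i,j)\in A$, the variable $x_{ij}$ indicates that $i$ is assigned to $j$. Put $y_j=1-\sum_{m\ne j}x_{jm}$. A *solution* is a vector $x\in\{0,1\}^A$ with

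$$x_{ij}\le y_j\qquad\forall (i,j)\in A.\tag{1}$$

Node $j$ is a *concentrator* if $y_j=1$. Its *cluster* consists of $j$ and the nodes assigned to it. A solution is *feasible* if all its clusters are admissible. Let $P_U$ be the convex hull of the solutions and $P_Q$ that of the feasible solutions. Both contain $0$ and the unit vectors, so both are full dimensional. For $E\subseteq A$, we write $x(E)=\sum_{(i,j)\in E}x_{ij}$.

**Definition 1.** For $k\ge1$, a *k-triangle* is a sequence $\Delta=(v_0,u_1,v_1,\dots,u_k,v_k)$ of distinct nodes. The $v_i$ are its *odd nodes* and the $u_i$ its *even nodes*. For $0\le i\le k$, let

$$E_i=\{(u_i,v_i),(v_i,u_{i+1})\}\cup\{(v_i,v_j):j<i\},$$

where arcs involving $u_0$ or $u_{k+1}$ are omitted. With $E(\Delta)=E_0\cup\dots\cup E_k$, the *k-triangle inequality* is

$$x(E(\Delta))\le k.\tag{2}$$

We denote its slack by $\sigma(\Delta,x)=k-x(E(\Delta))$. The *deficit* of index $i$ is

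$$\eta_i=1-x(E_i)=(y_{v_i}-x_{u_iv_i})+\sum_{m:\,(v_i,m)\in A\setminus E_i}x_{v_im},\tag{3}$$

where $x_{u_0v_0}=0$. The sets $E_i$ are disjoint, so

$$\sigma(\Delta,x)=\sum_{i=0}^k\eta_i-1.\tag{4}$$

If $x\ge0$ satisfies (1), then all terms on the right of (3) are nonnegative. Such a point therefore violates (2) by at most 1.

Given a solution $x$, we call index $i$ a *gap* if $x(E_i)=0$. We call it *forward* if $i<k$ and $v_i$ is assigned to $u_{i+1}$. Index $k$ is never forward.

**Proposition 1.** *Let $x$ be a solution. Then $\sigma(\Delta,x)$ is the number of gaps minus one. If $i$ is neither forward nor a gap, then the assignments of $u_i$ and $v_i$ determine a non-forward index $\operatorname{next}(i)<i$. In particular, the smallest non-forward index is a gap, and (2) is valid for $P_U$.*

**Proof:** The first statement is (4). Let $i$ be neither forward nor a gap. If $u_i$ is assigned to $v_i$, then $u_i$ is not a concentrator, and we take $\operatorname{next}(i)=i-1$. Otherwise $v_i$ is assigned to some $v_j$ with $j<i$. Then $v_j$ is a concentrator, and we take $\operatorname{next}(i)=j$. □

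## 3. Dead ends in an acyclic digraph

This section does not involve the location problem. For an integer $d\ge4$, define an acyclic digraph $H_d$ with the following vertices:

- *grid vertices* $(\ell,w)$ for $0\le\ell\le2d$ and $0\le w\le4d$, where $\ell$ is the *layer*;
- *column vertices* $[s,w]$ for $d<s\le2d$ and $0\le w\le4d$, which form *column $s$*.

Its arcs are

- $(\ell-1,w)\to(\ell,\,(w+c\ell)\bmod(4d+1))$ for $c\in\{0,1,2\}$, where $c$ is the *color* of the arc;
- $(s,w)\to[s,w]$;
- $[s,w]\to[s,w-1]$ for $w\ge1$.

The digraph has $(3d+1)(4d+1)\le14d^2$ vertices. Its in-degrees are at most 3 and its out-degrees at most 4. Its *root* is $o=(0,0)$.

For a vertex set $Z$, let $D(Z)$ be the number of its *dead ends*, the vertices of $Z$ with no out-neighbor in $Z$. A *labeling* gives each vertex a label in $\{1,2,3,4\}$. For labelings $\lambda$ and $\mu$, let $Z(\lambda,\mu)=\{v:\lambda_v=\mu_v\}$.

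We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, with natural logarithms. We use the chain rule and Pinsker's inequality $\|\kappa'-\kappa\|_1\le\sqrt{2\,\mathrm{KL}(\kappa'\|\kappa)}$ (see [5]).

**Proposition 2.** *Let $0\le\rho<1$. Suppose that $f_1,\dots,f_R$ and $g_1,\dots,g_R$ are nonnegative functions of a labeling such that*

$$\sum_{m=1}^R f_m(\lambda)g_m(\mu)=D(Z(\lambda,\mu))-1+\rho\quad\text{whenever }o\in Z(\lambda,\mu).\tag{5}$$

*Then $\ln R\ge(1-\rho)^2d/96^2$.*

**Proof:** We construct a random set with three dead ends that has three subsets with two dead ends each. If $R$ is small, the terms of (5) for these subsets contribute too much to the larger set.

*Step 1: Random sets.* Choose independently and uniformly a time $t\in\{1,\dots,d\}$, colors $c_1,\dots,c_{2d}$, and a triple $(s_0,s_1,s_2)$ of distinct elements of $\{d+1,\dots,2d\}$. Subscripts $i\in\{0,1,2\}$ are read modulo 3.

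Walk $i$ starts at $o$. It uses color $c_\ell$ at each step $\ell\ne t$, and color $(c_t+i)\bmod3$ at step $t$. Let $K_i$ consist of its vertices in layers $0,\dots,s_i$ together with all of column $s_i$. Put

$$Z_i=K_i\cup(\text{column }s_{i+1}),\qquad W_i=K_i\cup K_{i+1},\qquad K=K_0\cup K_1\cup K_2.$$

All these sets contain $o$, and their dead ends are the last vertices of their columns. Hence

$$D(K_i)=1,\quad D(Z_i)=2,\quad D(K)=3,\quad Z_i\subseteq W_i\subseteq K,\quad W_i\cap Z_{i+1}=K_{i+1}.\tag{6}$$

We claim that every vertex $v$ satisfies

$$\Pr(v\in K\setminus Z_i\mid Z_i)\le2/d.\tag{7}$$

Condition on all $2d$ colors of walk $i$ and on $s_i,s_{i+1}$. These determine $Z_i$, and they leave $t$ uniform. A column vertex outside $Z_i$ lies in $K$ with probability $1/(d-2)\le2/d$. The three walks coincide before layer $t$. So a grid vertex $(\ell,w)$ lies in $K\setminus Z_i$ only if $w$ differs from the position of walk $i$ in layer $\ell$ by $\pm t$ or $\pm2t$ modulo $4d+1$. At most two values of $t$ have this property, which proves (7).

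*Step 2: Random labelings.* For each $v\in K$, choose three distinct labels $\alpha_v,\beta_v,\gamma_v$. For each $v\notin K$, choose a set $U_v$ of two labels. All these choices are uniform and independent. Let $\omega$ denote all choices made so far.

For $B\subseteq K$, define random labelings $\lambda^B$ and $\mu^B$ by the following table. The draws in the last column are independent given $\omega$.

| | $v\in B$ | $v\in K\setminus B$ | $v\notin K$ |
|---|---|---|---|
| $\lambda^B_v$ | $\gamma_v$ | $\alpha_v$ | uniform in $U_v$ |
| $\mu^B_v$ | $\gamma_v$ | $\beta_v$ | uniform outside $U_v$ |

Then $Z(\lambda^B,\mu^{B'})=B\cap B'$. Let $p_m(B)=\mathbb E[f_m(\lambda^B)\mid\omega]$ and $q_m(B)=\mathbb E[g_m(\mu^B)\mid\omega]$. By (5) and conditional independence,

$$\sum_m p_m(B)q_m(B')=D(B\cap B')-1+\rho\quad\text{if }o\in B\cap B'.\tag{8}$$

*Step 3: Enlarging one set has little effect.* We show that, for each $i$ and each of $B=W_i$ and $B=K$,

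$$\mathbb E\sum_m|p_m(B)-p_m(Z_i)|\,q_m(Z_i)\le8\sqrt{(\ln R)/d}.\tag{9}$$

By the symmetry of Step 2, the same bound then holds with $p$ and $q$ exchanged.

Put $G=K\setminus Z_i$ and $\mu=\mu^{Z_i}$, and define $U_v=\{\alpha_v,\gamma_v\}$ for $v\in G$. Let

$$\Theta=\big(Z_i,\ \mu,\ (U_v)_{v\notin Z_i}\big).$$

Given the choices of Step 1, the data in $\Theta$ for different vertices are independent. For $v\in Z_i$, the label $\mu_v$ is uniform. For $v\notin Z_i$, whether or not $v\in G$, the set $U_v$ is a uniform pair and $\mu_v$ is a uniform label outside it. Thus, given $Z_i$, the variable $\Theta$ is independent of the choices of Step 1. So (7) gives

$$\Pr(v\in G\mid\Theta)\le2/d.\tag{10}$$

Moreover, given $\Theta$ and the choices of Step 1, the labels $\gamma_v$ for $v\in G$ are independent and uniform in $U_v$.

Fix $\Theta$. Let $X$ be an auxiliary random labeling with $X_v=\mu_v$ on $Z_i$, and with independent uniform $X_v\in U_v$ elsewhere. As $Z(X,\mu)=Z_i$, equations (5) and (6) allow us to define a random index $J\in\{1,\dots,R\}$ by

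$$\Pr(J=m\mid X)=\frac{f_m(X)g_m(\mu)}{1+\rho}.$$

Order the vertices arbitrarily. The coordinates of $X$ are independent and conditioning does not increase entropy. Hence, for every fixed value of $G$,

$$\mathbb I(J;X_G)=\sum_{v\in G}\Big(\mathbb H(X_v)-\mathbb H\big(X_v\mid J,(X_w)_{w\in G,\,w<v}\big)\Big)\le\sum_{v\in G}\mathbb I(J;X_v\mid X_{<v}).$$

The terms on the right are nonnegative and do not depend on $G$. Their sum over all vertices is $\mathbb I(J;X)\le\ln R$. By (10), the average of $\mathbb I(J;X_G)$ over $G$ is at most $(2/d)\ln R$.

Let $\kappa$ be the law of $J$, and $\kappa_\xi$ its law given $X_G=\xi$. For $\xi$ uniform in $\prod_{v\in G}U_v$, the inequalities of Pinsker and Jensen give

$$\mathbb E_{G,\xi}\|\kappa_\xi-\kappa\|_1\le2\sqrt{(\ln R)/d}.\tag{11}$$

For $B\in\{Z_i,W_i,K\}$, let $\xi(B)$ be the restriction of $\lambda^B$ to $G$. Given $\Theta$ and the choices of Step 1, it is uniform in $\prod_{v\in G}U_v$, so (11) applies to it. Given $\omega$ and $\mu$, the labeling $\lambda^B$ has the law of $X$ conditioned on $X_G=\xi(B)$. Therefore $p_m(B)g_m(\mu)=(1+\rho)\kappa_{\xi(B)}(m)$, and

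$$\sum_m|p_m(B)-p_m(Z_i)|\,g_m(\mu)=(1+\rho)\,\|\kappa_{\xi(B)}-\kappa_{\xi(Z_i)}\|_1.$$

Taking expectations and applying the triangle inequality and (11) proves (9).

*Step 4: Counting.* Fix $\omega$ and $m$, and omit the subscript $m$. Let $\bar p_i$ and $\bar q_i$ be the minima of $p$ and $q$ over $\{Z_i,W_i,K\}$. The sum of three nonnegative numbers is at most their maximum plus their three pairwise minima. Also,

$$\min\{\bar p_i\bar q_i,\ \bar p_{i+1}\bar q_{i+1}\}\le\sqrt{\bar p_i\bar q_{i+1}\,\bar p_{i+1}\bar q_i}\le\tfrac12(\bar p_i\bar q_{i+1}+\bar p_{i+1}\bar q_i).$$

It follows that

$$\sum_i\bar p_i\bar q_i\le p(K)q(K)+\frac12\sum_i\big(p(W_i)q(Z_{i+1})+p(Z_{i+1})q(W_i)\big).$$

By (6) and (8), the right hand side sums over $m$ to $(2+\rho)+3\rho$. On the other hand,

$$\bar p_i\bar q_i\ge p(Z_i)q(Z_i)-\sum_{B\in\{W_i,K\}}\Big(|p(B)-p(Z_i)|\,q(Z_i)+p(Z_i)\,|q(B)-q(Z_i)|\Big).$$

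Sum over $i$ and $m$ and take expectations. There are twelve error terms, each bounded as in (9). We obtain

$$3(1+\rho)-96\sqrt{(\ln R)/d}\le2+4\rho,$$

which is the stated bound. □

## 4. Polyhedral analysis

### 4.1. Facet conditions

**Theorem 1.** *Inequality (2) defines a facet of $P_Q$ if and only if*

1. *$\{v_{t-1},u_t,v_j\}$ is admissible for all $1\le t\le j\le k$;*
2. *$\{v_i,u_t,v_t\}$ is admissible for all $0\le i<t\le k$;*
3. *$\{u_s,u_t,v_t\}$ is admissible for all $1\le s<t\le k$;*
4. *for each $1\le t<k$, there is an index $j(t)>t$ such that $\{u_t,v_t,v_{j(t)}\}$ is admissible;*
5. *if $k\ge2$, then $\{v_0,v_1,v_j\}$ is admissible for some $j\ge2$, or both $\{v_0,u_1,u_2\}$ and $\{u_1,v_1,u_2\}$ are admissible.*

**Proof:** Call a feasible solution *tight* if it satisfies (2) at equality. A *skeleton* is a subsequence of $\Delta$ that alternates between odd and even nodes, and begins and ends with odd nodes. If it has $p$ even nodes, then the omitted nodes form intervals of even length and can be matched by $k-p$ arcs between consecutive nodes of $\Delta$. Hence any feasible assignment on a skeleton that uses $p$ arcs of $E(\Delta)$ extends to a tight solution.

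We first show that (2) defines a facet if and only if every arc $e\notin E(\Delta)$ is used by some tight solution. If some $e$ is not, then the face lies in $\{x:x_e=0\}$ and is not a facet.

Conversely, suppose that every such arc is used, and that $\pi x=\pi_0$ holds on the face. Deleting $e\notin E(\Delta)$ from a tight solution leaves it tight, so $\pi_e=0$. The maximum matchings of the odd cycle $v_0,u_1,\dots,v_k,v_0$ are tight. Any two consecutive arcs of the cycle form the symmetric difference of two such matchings, so $\pi$ equals $\pi_0/k$ on the cycle. For an arc $(v_j,v_i)$ with $i<j$, the skeleton $v_i,u_j,v_j$ gives a tight solution consisting of this arc and $k-1$ cycle arcs. Its coefficient is therefore $\pi_0/k$ as well, and the face is a facet.

*Necessity.* By Proposition 1, a tight solution has a single gap $i^*$, and all smaller indices are forward. We use three consequences.

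(a) If $v_j$ is assigned along an arc outside $E(\Delta)$, then $j=i^*$.

(b) If $v_j$ is a concentrator and $j\ne i^*$, then $u_j$ is assigned to $v_j$.

(c) If $t>i^*$ and $u_t$ is not assigned to $v_t$, then $v_j$ is assigned to $v_l$ for some $i^*\le l<t\le j$.

Statements (a) and (b) follow from the definition of a gap. For (c), let $j$ be the first non-forward index with $j\ge t$. Node $u_j$ is not assigned to $v_j$: this is the hypothesis if $j=t$, and $u_j$ is a concentrator if $j>t$. As $j$ is not a gap, $v_j$ is assigned to some $v_l$ with $l<j$. Index $l$ is not forward, so $i^*\le l<t$.

Now consider a tight solution that uses $e$, for each of the following arcs.

1. Let $e=(v_j,u_t)$ with $t\le j$. Then $i^*=j$ by (a), so $v_{t-1}$ is also assigned to $u_t$. This gives condition 1.
2. Let $e=(v_i,v_t)$ with $i<t$. Then $i^*=i$, and (b) gives condition 2.
3. Let $e=(u_s,v_t)$ with $s<t$. Index $s-1$ is not forward, so $i^*<t$, and (b) gives condition 3.
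4. Let $e=(v_{t-1},u_{t+1})$. Then $i^*=t-1$. By (c), some $v_j$ with $j>t$ is assigned to $v_{t-1}$ or $v_t$. It is assigned to $v_t$, since $v_{t-1}$ is not a concentrator. Now (b) gives condition 4.
5. Suppose that no $\{v_0,v_1,v_j\}$ with $j\ge2$ is admissible. If $\{v_0,u_1,u_2\}$ is not admissible, take $e=(u_2,u_1)$. If $\{u_1,v_1,u_2\}$ is not admissible, take $e=(u_1,u_2)$. In either case, indices 0 and 1 are not forward, and neither $(u_1,v_1)$ nor $(u_2,v_2)$ is used. So $i^*=0$ and $v_1$ is assigned to $v_0$. By (c) with $t=2$, some $v_j$ with $j\ge2$ is also assigned to $v_0$, a contradiction.

*Sufficiency.* If $e$ has at most one end in $\Delta$, add it to a maximum matching of the odd cycle that avoids its ends. The table treats all other arcs $e\notin E(\Delta)$, except those between $u_1$ and $u_2$. In each row, $e$ and the listed arcs form one cluster of size three, which is admissible by the stated condition. All other clusters are smaller.

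| Arc $e$ | Skeleton | Arcs of $E(\Delta)$ | Condition |
|---|---|---|---|
| $(v_j,u_t)$, $t\le j$ | $v_{t-1},u_t,v_j$ | $(v_{t-1},u_t)$ | 1 |
| $(u_t,v_{t-1})$ | $v_{t-1},u_t,v_t$ | $(v_t,v_{t-1})$ | 1 |
| $(v_i,v_t)$, $i<t$ | $v_i,u_t,v_t$ | $(u_t,v_t)$ | 2 |
| $(u_s,v_t)$, $s<t$ | $v_{s-1},u_s,v_s,u_t,v_t$ | $(v_s,v_{s-1})$, $(u_t,v_t)$ | 3 |
| between $v_i$ and $u_{t+1}$, $i<t$ | $v_i,u_t,v_t,u_{t+1},v_{j(t)}$ | $(u_t,v_t)$, $(v_{j(t)},v_t)$ | 4 |
| between $u_s$ and $u_{t+1}$, $s<t$ | $v_{s-1},u_s,v_s,u_t,v_t,u_{t+1},v_{j(t)}$ | $(v_s,v_{s-1})$, $(u_t,v_t)$, $(v_{j(t)},v_t)$ | 4 |
| between $u_{t+1}$ and $u_{t+2}$, $t\ge1$ | $v_0,u_t,v_t,u_{t+1},v_{t+1},u_{t+2},v_l$ | $(v_{j'},v_0)$, $(u_t,v_t)$, $(v_{j(t)},v_t)$ | 4 |

In the last row, $l=\max\{j(t),t+2\}$, and $j'$ is the element of $\{t+1,l\}$ other than $j(t)$.

Finally, let $e$ join $u_1$ and $u_2$, and take the skeleton $v_0,u_1,v_1,u_2,v_j$. If $j\ge2$ can be chosen with $\{v_0,v_1,v_j\}$ admissible, use $(v_1,v_0)$ and $(v_j,v_0)$. Otherwise take $j=2$. For $e=(u_2,u_1)$ use $(v_0,u_1)$ and $(v_2,v_1)$, and for $e=(u_1,u_2)$ use $(v_1,u_2)$ and $(v_2,v_0)$. These assignments are feasible by condition 5. □

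Theorem 3 of [13] requires all triples $\{u_t,v_t,v_j\}$ with $j>t$, and all triples $\{u_s,v_{t-1},u_t\}$ and $\{u_s,u_t,v_t\}$ with $s\ne t$, to be admissible. Theorem 1 replaces these requirements by conditions 3–5.

The index ranges printed in [13] also omit the triples $\{v_0,u_t,v_t\}$, which condition 2 shows to be necessary. For example, the printed list is empty for $k=1$. Yet if the three nodes are not admissible, then (2) is dominated by the inequality on all six arcs between them.

The case $k=1$ and Theorem 1 show that *all k-triangle inequalities define facets of $P_Q$ if and only if every set of three nodes is admissible*.

### 4.2. Separation

By (4), no point of the LP relaxation violates (2) by more than 1. Even violations close to this limit are hard to detect.

**Theorem 2.** *Fix $\delta\in(0,1/2]$. Given a rational $x\ge0$ satisfying (1), it is NP-hard to distinguish between the following cases:*

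1. *$x$ satisfies all k-triangle inequalities, for all $k$;*
2. *$x$ violates some k-triangle inequality by at least $1-\delta$.*

*This holds even if the coordinates of $x$ have a common denominator of at most $n$.*

We defer the reduction to the Appendix.

### 4.3. Size of linear formulations

**Definition 2.** Let $\rho\ge0$. Consider a system of linear equations and inequalities in $x$ and any additional variables, and let $Q$ be the projection of its solution set onto $x$. The system is a *$\rho$-formulation* if $P_Q\subseteq Q$ and

$$x(E(\Delta))\le k+\rho$$

for every $x\in Q$, every $k$ and every k-triangle $\Delta$. Its *size* is its number of inequalities.

The coefficients may be arbitrary real numbers and may depend on the data. Constraints (1) and $x\ge0$ form a 1-formulation of size $O(n^2)$.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, every set of three nodes is admissible and $0\le\rho<1$, then every $\rho$-formulation has size at least*

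$$\exp\big(c(1-\rho)^2\sqrt n\big)-1.$$

**Proof:** Let $d=\lfloor\sqrt n/400\rfloor$, with $n_0$ chosen so that $d\ge4$. We associate a k-triangle $\Delta_\lambda$ with each labeling $\lambda$ of $H_d$, and a feasible solution $x^\mu$ with each labeling $\mu$, such that

$$\sigma(\Delta_\lambda,x^\mu)=D(Z(\lambda,\mu))-1\quad\text{whenever }o\in Z(\lambda,\mu).\tag{12}$$

*The nodes.* Let $N^+(v)$ be the set of out-neighbors of vertex $v$ of $H_d$. For each vertex $v$ and label $a$, we build a rooted tree $\mathcal T(v,a)$. Its leaves are the triples $(v,a,\phi)$ with $\phi:N^+(v)\to\{1,2,3,4\}$. Start with a binary tree on these leaves. Extend it above its root by a path of *ports*, with one port for each leaf $(w,b,\phi)$ of another tree such that $v\in N^+(w)$ and $\phi(v)=a$. Thus each port has one child and is an ancestor of all leaves of $\mathcal T(v,a)$. Finally, give each tree node $g$ its own *companion* $g'$.

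A tree has at most $4^4$ leaves and $3\cdot4\cdot4^3$ ports, hence at most $511+768=1279$ nodes. The number of tree nodes and companions is at most $2\cdot4\cdot1279\cdot14d^2\le n$. We identify them with distinct nodes of $I$.

*The k-triangle.* Order the vertices of $H_d$ so that each comes after its out-neighbors and $o$ is last. For each $v$ in this order, list the path in $\mathcal T(v,\lambda_v)$ from the leaf $(v,\lambda_v,\lambda|_{N^+(v)})$ to the top of the tree, following each node by its companion. Delete the very last companion. The resulting sequence is $\Delta_\lambda$. Its odd nodes are tree nodes and its even nodes are companions.

*The solution.* Define $x^\mu$ as follows.

- If $a\ne\mu_v$, assign each node of $\mathcal T(v,a)$ to its companion.
- In $\mathcal T(v,\mu_v)$, assign $g'$ to the parent of $g$ whenever $g$ has a parent.
- For each leaf $(v,\mu_v,\phi)$ with $\phi(w)=\mu_w$ for some $w\in N^+(v)$, choose one such $w$ and assign the leaf to its port in $\mathcal T(w,\mu_w)$.

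All other nodes are concentrators. No node that receives an assignment is itself assigned, so (1) holds. A companion receives at most one node. A port receives one companion and at most one leaf, and any other tree node receives at most two companions. All clusters have at most three nodes, so $x^\mu$ is feasible.

*The slack.* Let $Z=Z(\lambda,\mu)$ contain $o$, and consider the part of $\Delta_\lambda$ that belongs to $v$. If $v\notin Z$, then all its indices are forward. If $v\in Z$, then each odd node other than the leaf receives the preceding even node, so only the leaf can be a gap. If $v$ has an out-neighbor in $Z$, the leaf is assigned to a port of a tree $\mathcal T(w,\lambda_w)$ with $w\in N^+(v)$. This port is an earlier odd node, so the leaf is not a gap. Otherwise the leaf is a concentrator that receives no node, and it is a gap. The gaps thus correspond to the dead ends of $Z$, and Proposition 1 gives (12).

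*The factorization.* We finish as in [17]. Take a $\rho$-formulation of size $r$, and extend each $x^\mu$ to a point satisfying it. The affine function $\sigma(\Delta_\lambda,x)+\rho$ is nonnegative on the solution set of the formulation. By Farkas' lemma, on this set it equals a nonnegative constant plus a nonnegative combination of the slacks of the $r$ inequalities. The constant and the coefficients depend only on $\lambda$. The slacks at the chosen points depend only on $\mu$. By (12), we obtain (5) with $R=r+1$. Proposition 2 gives $\ln(r+1)\ge(1-\rho)^2d/96^2$. □

We next give an upper bound. It combines Aldous' method of sampling and then descending [1] with an observation of Hrubeš [10]: once one witness has been found, the remaining ones can be counted with nonnegative terms. A double counting argument accounts exactly for the samples on which the search fails.

**Theorem 4.** *For $0<\rho<1$, there is a $\rho$-formulation of size*

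$$\exp\Big(O\big(\sqrt{n\log(2/\rho)}\,\log n\big)\Big).$$

**Proof:** Put $h=\lceil\log_2(1/\rho)\rceil$ and $s=\lceil\sqrt{2nh}\rceil$. A *pattern* specifies, for each of at most $6s+4$ nodes, either the node to which it is assigned or that it is a concentrator. There are at most $(n^2+1)^{6s+4}$ patterns. Let $\mathcal C$ be the cone generated by their indicator functions on the set of solutions. It contains the nonnegative constants. It also contains the indicator of any event that can be decided by adaptively reading the assignments of at most $6s+4$ nodes, since such an event is a disjoint union of patterns.

It suffices to prove that $\sigma(\Delta,\cdot)+\rho\in\mathcal C$ for every $\Delta$. Indeed, let $c_{\Delta,\pi}\ge0$ be the resulting coefficient of pattern $\pi$, and consider the system

$$z\ge0,\qquad k+\rho-x(E(\Delta))=\sum_\pi c_{\Delta,\pi}z_\pi\quad\text{for all }\Delta.$$

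Every solution satisfies it when $z$ is its vector of pattern indicators. So it is a $\rho$-formulation of the required size.

Fix $\Delta$ and let $\nu=k+1$. If $\nu<2s$, the slack is a nonnegative function of the assignments of fewer than $4s$ nodes, and we are done. Assume that $2s\le\nu\le n$, which implies $h\le s$. To *inspect* index $i$ means to read the assignments of $u_i$ and $v_i$. This shows whether $i$ is forward or a gap, and otherwise gives $\operatorname{next}(i)$.

For an $s$-subset $S$ of $\{0,\dots,k\}$, let $b(S)$ be the smallest non-forward index in $S\cup\{k\}$. Call $S$ *long* if next can be applied $s$ times starting from $b(S)$. Otherwise the iteration stops earlier at a gap $g(S)$. Let $f(x)$ be the fraction of $s$-subsets that are long. Proposition 1 gives

$$\sigma(\Delta,x)+f(x)=\binom\nu s^{-1}\sum_{|S|=s}\ \sum_{i=0}^k\mathbf 1\big[\,i\text{ is a gap, and }(S\text{ is long or }i\ne g(S))\,\big].$$

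Each event here is decided by at most $2s+2$ inspections. Hence $\sigma(\Delta,\cdot)+f\in\mathcal C$.

Call an $(s+h)$-subset *marked* if it equals $S\cup C$, where $S$ is long and $C$ consists of $h$ of the $s$ iterates of $b(S)$. These iterates are non-forward and smaller than $b(S)$. They therefore lie outside $S$, and $C$ consists of the $h$ smallest non-forward indices of $S\cup C$. So a marked set determines $S$ and $C$, and the number of marked sets is exactly $\binom sh\binom\nu s f(x)$. Whether a given set is marked is decided by at most $2s+h+1\le3s+1$ inspections. Put

$$\rho_0=\frac{\binom\nu{s+h}}{\binom\nu s\binom sh}\le\Big(\frac\nu s\Big)^h\Big(\frac hs\Big)^h\le2^{-h}\le\rho.$$

Then $\rho_0-f$ is a positive multiple of the number of unmarked $(s+h)$-subsets, so it belongs to $\mathcal C$. Finally,

$$\sigma(\Delta,\cdot)+\rho=(\sigma(\Delta,\cdot)+f)+(\rho_0-f)+(\rho-\rho_0)\in\mathcal C.\qquad\square$$

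Thus, if every set of three nodes is admissible and $0<\rho<1$ is fixed, the logarithm of the minimum size of a $\rho$-formulation lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. For $\rho=0$ the lower bound still holds, but we do not know whether it is nearly tight.

## Appendix

**Proof of Theorem 2:** We reduce from the directed Hamiltonian path problem with prescribed ends, which is NP-complete (see [7], problem GT39). Let $G$ be a digraph on $m\ge3$ vertices with ends $s$ and $t$. We may assume that it has no loops and no arcs entering $s$. Put $L=\lceil m/\delta\rceil$, $\varepsilon=1/L$ and $\theta=m\varepsilon\le\delta$.

*The point.* Take $L$ disjoint copies of the vertex set of $G$ and a node $b$. Give each of these nodes $g$ a companion $g'$, and add a last node $r$. Set $x_{gg'}=1-\theta$ for every node $g$ that has a companion. In each copy, set

$$\begin{aligned}
&x_{h'g}=\varepsilon&&\text{for each arc }(h,g)\text{ of }G,\\
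&x_{tg}=\varepsilon,\quad x_{gb}=\theta-\varepsilon&&\text{for each }g\notin\{s,t\},\\
&x_{sb}=\theta,\quad x_{tb}=\varepsilon,\quad x_{rt}=\varepsilon.
\end{aligned}$$

All other coordinates are zero. Then $y_b=\theta$ and $y_r=0$. In each copy, $y_s=0$ and $y_g=\varepsilon$ for $g\ne s$. Every companion has $y_{g'}\ge1-\theta$. Hence $x$ satisfies (1). Its coordinates are multiples of $1/L$, and $L\le n$.

*Suppose that $G$ has a Hamiltonian path from $s$ to $t$.* List $b,b'$. Then list this path in each copy, following every node by its companion, and end with $r$. By (3), the resulting k-triangle has $\eta_0=\theta$, and all its other deficits are zero. By (4), its inequality is violated by $1-\theta\ge1-\delta$.

*Suppose that $G$ has no such path.* Let $\Delta$ be any k-triangle. We show that $x$ satisfies (2).

*Case 1: $r\notin\{v_1,\dots,v_k\}$.* At most one arc of $E(\Delta)$ leaves $r$. We can therefore set $x_{rt}=0$ in all copies but one without changing $x(E(\Delta))$. The resulting point is the following convex combination of solutions.

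- With weight $1-\theta$, assign every node that has a companion to that companion.
- With weight $\varepsilon$, assign all vertices of all copies to $b$.
- For each vertex $g\ne s$ of $G$, with weight $\varepsilon$, do the following in every copy. Make $g$ a concentrator and assign $h'$ to $g$ for each arc $(h,g)$. If $g\ne t$, assign $t$ to $g$. Assign the remaining vertices of the copy to $b$. If $g=t$, also assign $r$ to the node $t$ of the retained copy.

So this point belongs to $P_U$, and (2) holds by Proposition 1.

*Case 2: $r=v_j$ with $j\ge1$.* Consider a copy whose node $t$ is an odd node of $\Delta$. We claim that some odd node among the vertices and companions of this copy has positive deficit. Assume that all these deficits vanish.

Let $g$ be a vertex of the copy that is an odd node. Its companion $g'$ is not odd. Otherwise $g'$ would have positive deficit, since $y_{g'}>0$ and the only positive arc entering $g'$ comes from the odd node $g$. By (3), all positive arcs leaving $g$ belong to $E(\Delta)$. Hence $g'$ immediately follows $g$. Applying this to $t$, we also find that every vertex $g\notin\{s,t\}$ of the copy is an odd node before $t$.

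Each vertex $g\ne s$ of the copy has $y_g>0$. By (3), it is immediately preceded by an even node with a positive arc to $g$. As $t$ and $r$ are odd, this node is $h'$ for some arc $(h,g)$ of $G$. Write $h=\pi(g)$. The map $\pi$ is injective. If $\pi(g)\ne s$, then $\pi(g)$ is the odd node immediately before $g$, so iterating $\pi$ from any vertex leads to $s$. The arcs $(\pi(g),g)$ therefore form a Hamiltonian path from $s$. It ends at $t$, since all vertices other than $s$ and $t$ precede $t$ in $\Delta$. This contradiction proves the claim.

Let $N$ be the number of copies whose node $t$ is among $v_0,\dots,v_{j-1}$. No positive arc enters $r$, so $\eta_j\ge1-(N+1)\varepsilon$. All deficits are nonnegative multiples of $\varepsilon$. By the claim, at least $N-1$ indices other than $0$ and $j$ have deficit at least $\varepsilon$. Finally, no coordinate of $x$ exceeds $1-\theta$, so $\eta_0\ge\theta\ge2\varepsilon$. Altogether,

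$$\sum_{i=0}^k\eta_i\ge1-(N+1)\varepsilon+(N-1)\varepsilon+2\varepsilon=1.$$

By (4), $x$ satisfies (2). □

## References

1. D. Aldous, "Minimization algorithms and random walk on the d-cube," *Annals of Probability*, vol. 11, pp. 403–413, 1983.
2. M. Baïou and F. Barahona, "On the integrality of some facility location polytopes," *SIAM Journal on Discrete Mathematics*, vol. 23, pp. 665–679, 2009.
3. G. Braun and S. Pokutta, "The matching problem has no fully polynomial size linear programming relaxation schemes," *IEEE Transactions on Information Theory*, vol. 61, pp. 5754–5764, 2015.
4. M. Braverman and A. Moitra, "An information complexity approach to extended formulations," in *Proceedings of STOC*, 2013.
5. T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.
6. M. Di Francesco, M. Gaudioso, E. Gorgone, and I. Murthy, "A new extended formulation with valid inequalities for the capacitated concentrator location problem," *European Journal of Operational Research*, vol. 289, 2021.
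7. M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, 1979.
8. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao, "Separations in proof complexity and TFNP," in *Proceedings of FOCS*, 2022. arXiv:2205.02168.
9. M. Göös, R. Jain, and T. Watson, "Extension complexity of independent set polytopes," *SIAM Journal on Computing*, vol. 47, pp. 241–269, 2018.
10. P. Hrubeš, "On the nonnegative rank of distance matrices," *Information Processing Letters*, vol. 112, pp. 457–461, 2012.
11. T. Huynh and J. Nordström, "On the virtue of succinct proofs: Amplifying communication complexity hardness to time-space trade-offs in proof complexity," in *Proceedings of STOC*, 2012.
12. P.K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proceedings of STOC*, 2017. arXiv:1610.02704.
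13. M. Labbé and H. Yaman, "Polyhedral analysis for concentrator location problems," *Computational Optimization and Applications*, vol. 34, pp. 377–407, 2006.
14. M. Labbé, H. Yaman, and E. Gourdin, "A branch and cut algorithm for hub location problems with single assignment," *Mathematical Programming*, vol. 102, pp. 371–405, 2005.
15. R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, vol. 19, pp. 403–435, 1999.
16. T. Rothvoss, "The matching polytope has exponential extension complexity," *Journal of the ACM*, vol. 64, article 41, 2017.
17. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, pp. 441–466, 1991.
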